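# Identifying Causal Directions among Latent Variables under Feedback and Arbitrary Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities of scientific interest are seen only through noisy indicators, and one would like to know which of them cause which. For linear models in which each noise may be Gaussian or not, Chen et al. (2022) determined when the direction of an edge between two latent variables is identifiable, assuming that there is no feedback. We remove that assumption from both the true model and its competitors. We partition the latent variables of any directed graph into *blocks*, and prove that a faithful competing model can recombine equations only within a block. For almost all parameter values this gives a necessary and sufficient condition: a direction is identifiable iff (1) the two endpoints lie in different blocks, and (2) the graph of blocks has no directed path from the block of the effect back to the block of the cause. The condition is sufficient in every graph. It is necessary outside at most one explicitly given strong component of the graph of blocks. This exception is absent, for instance, when every feedback loop contains a non-Gaussian noise, and when it is absent faithfulness can be replaced by a preference for fewer edges. We also show that the transitivity of non-Gaussian noise, which orients edges in acyclic models, can fail under feedback, and we give a population-level learning algorithm.

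## Introduction

Psychologists and economists often study constructs that cannot be recorded directly, such as stress, sleep quality or consumer confidence. These constructs frequently act on one another in both directions. Stress disturbs sleep, and poor sleep raises stress.

Linear latent variable models split the analysis into a measurement model, which links the latent variables to their indicators, and a structural model, which links them to each other. Covariances determine an acyclic structural model up to Markov equivalence (Silva et al. 2006), and non-Gaussian noises determine its causal directions (Xie et al. 2020). Chen et al. (2022, Theorem 3) treated arbitrary noise distributions. In their theorem, an edge left undirected by the Markov equivalence class can be oriented exactly when one of two conditions holds. The first is that an endpoint has non-Gaussian noise. The second, called *transitivity*, is that a non-Gaussian component of an ancestor remains dependent on the endpoints given their common parents.

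That theorem compares acyclic models only with acyclic models. The theory of cyclic models, in turn, assumes that at most one noise is Gaussian, or that all are. Lacerda et al. (2008, Section 6) asked how to treat feedback with a mixture of the two types, and Madaleno, Pereira, and Markham (2026) still list this as unresolved. The small model in Figure 1 is outside all of these settings.

$$L_1\to L_3,\qquad L_2\to L_4,\qquad L_3\rightleftarrows L_4,\qquad L_3\to L_5\leftarrow L_4,\qquad L_5\to L_6$$

*Figure 1: A structural model with feedback. The noises of $L_1,L_2$ are non-Gaussian and the other four are Gaussian. Indicators are omitted.*

The difficulty is that any rotation of the Gaussian equations preserves the distribution. Without acyclicity, the equations can then be assigned to new left-hand sides, and the two operations interact. In this paper we determine their combined effect on causal directions. Our contributions are as follows.

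1. For every directed graph and every set of Gaussian noises, we show that faithful competitors can rotate equations only within explicit blocks (Theorem 1).
2. We derive a graphical necessary and sufficient condition for identifying a causal direction against competitors with arbitrary cycles (Theorem 2).
3. We determine what remains of the acyclic theory when feedback cannot be excluded (Corollary 2, Examples 2 and 3), and give a learning algorithm (Theorem 3).

## Related Works

Earlier results fall into three groups. The first allows arbitrary noise in acyclic graphs. Hoyer et al. (2008) characterized equivalence for observed variables. The latent result of Chen et al. (2022) was followed by work on hierarchical structures (Chen et al. 2023) and weaker purity requirements (Li, Zhang, and Liu 2024).

The second group allows cycles with at most one Gaussian noise. Models without hidden variables are then determined up to reassigning equations, that is, up to reversing cycles (Lacerda et al. 2008; Drton et al. 2025). Madaleno, Pereira, and Markham (2026) and Oh, Han, and Park (2026) study recovery of the strong components. Dai et al. (2026) allow arbitrary latent structure when all noises are non-Gaussian.

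The third group uses conditional independences (Richardson 1996) or Gaussian models. Ghassami et al. (2020) describe Gaussian equivalence through sequences of Givens rotations, and Johnson and Semnani (2025) give a sufficient structural condition for it. Ng, Ghassami, and Zhang (2020) study the sparsest representations of a Gaussian DAG under an assumption on its triangles. Ng et al. (2023) identify a sparse triangular factor among triangular competitors.

Our non-identifiability constructions combine the reassignments of Lacerda et al. with rotations of the kind used by Ghassami et al. The main new step is Theorem 1, which excludes all rotations across blocks. Its proof borrows elimination trees and Hall-type arguments from sparse orthogonal factorization (Coleman, Edenbrandt, and Gilbert 1986; Liu 1990).

## Problem Definition

Let $\mathbf L=(L_1,\dots,L_n)^\top$ be the latent variables and $\mathbf X$ the observed ones, all centered. We often write $i$ for $L_i$. The structural model is

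$$\mathbf L=B\mathbf L+\varepsilon,\qquad b_{ii}=0 .$$

Its graph $G$ has the edge $j\to i$ iff $b_{ij}\ne0$, and may contain cycles. The *family* of $i$ is $F_i=\{i\}\cup Pa(i)$, and $F_I=\bigcup_{i\in I}F_i$. Let $\Gamma$ be the set of $i$ for which $\varepsilon_i$ is Gaussian. With $\sigma_i^2=\operatorname{Var}(\varepsilon_i)$, put

$$W=\operatorname{diag}(\sigma)^{-1}(I-B),\qquad M=W_\Gamma,\qquad K=M^\top M,$$

where $W_I$ denotes the rows indexed by $I$. Row $i$ of $W$ is the standardized equation of $L_i$, and its support is $F_i$.

A set of rows can be *matched onto* a set of columns if there is a bijection between them along nonzero entries. We write $S+x$ and $S-x$ for adding and removing an element. A node *reaches* itself and its descendants.

**Definition 1 (Linear latent variable model with feedback).** *The model satisfies the following assumptions.*

- *A1. [Independence] All noise terms are mutually independent.*
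- *A2. [Faithfulness] $\det K_{Y,Y'}\neq0$ whenever some set of rows of $M$ can be matched onto both $Y$ and $Y'$.*
- *A3. [Linearity] All equations are linear with additive noises of finite positive variance, and the system is uniquely solvable.*
- *A4. [Measurement] No latent variable has an observed ancestor.*
- *A5. [2-Purity] Every latent variable is the only parent of at least two observed variables.*

By the Cauchy–Binet formula, the minors not mentioned in A2 vanish for all parameter values. So A2 forbids only accidental vanishing. It takes the place of the conditional-independence faithfulness used by Chen et al. (2022). Some selection principle is unavoidable, since a typical rotation of $M$ makes every Gaussian variable a parent of every other.

As in that work, the measurement graph is given. The loadings, the noise distributions and the set $\Gamma$ are unknown.

**Definition 2 (Identifiable direction).** *An* alternative *is any model that satisfies A1–A5 and has the same measurement graph and the same distribution of $\mathbf X$ as the true model. The direction of an edge $x\to y$ is* identifiable *if no alternative contains the edge $y\to x$.*

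A model is *generic* if the nonzero entries of $W$ are algebraically independent over $\mathbb Q$. For each graph this holds for Lebesgue-almost all $(B,\sigma)$. It does not restrict the shapes of the noise distributions.

## Identification of Structural Model

We first describe what the data determine without any selection principle. We then introduce blocks, show what can and cannot happen to them in an alternative, and combine these facts into the criterion. All proofs are in the Supplementary Material below.

**Lemma 1.** *Let two models satisfy A1 and A3–A5, with the same measurement graph and observed distribution. After rescaling the latent variables of the second model, their non-Gaussian rows agree up to order and sign, and $M'=QM$ for an orthogonal matrix $Q$. In particular, $K'=K$.*

This is the usual ambiguity of independent component analysis (Comon 1994), carried through the measurement model. The task is to constrain $Q$.

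Borrowing a term from coding theory (Di et al. 2002), call a nonempty $I\subseteq\Gamma$ a *stopping set* if no variable belongs to exactly one of the families $F_i$, $i\in I$. The *core* is the union of all stopping sets.

Every member of a stopping set has a child in it, so every stopping set contains a directed cycle. The core is therefore empty whenever every cycle contains a non-Gaussian noise. This covers all acyclic models and all models with at most one Gaussian noise. The core is also empty if every all-Gaussian cycle has an instrument, meaning a non-Gaussian variable whose only Gaussian child lies on that cycle.

**Definition 3 (Blocks).** *If the core is empty, put $T_0=\emptyset$. Otherwise the* core block *$T_0$ is obtained from the core by repeatedly adding any $j\in\Gamma$ whose family has at most one variable outside the families already included.*

*For $r\in\Gamma\setminus T_0$, the set $T(r)$ is obtained from $\{r\}$ by repeatedly adding any $j\in\Gamma\setminus T_0$ such that*

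$$|F_j|>|F_r|\quad\text{and}\quad |F_j\setminus F_i|\le1\ \text{ for some } i \text{ already included}.$$

*The* regular blocks *are the maximal sets $T(r)$ and the singletons $\{r\}$ with $r\notin\Gamma$. In both cases $r$ is the* root. *The* block graph *has the regular blocks, and $T_0$ if nonempty, as nodes. It has an edge $T\to T'$, for $T\ne T'$, when $G$ has an edge from $T$ to $T'$.*

All these objects can be computed from $(G,\Gamma)$ in polynomial time. For a regular block $T$, let $H_T$ be the undirected graph on $F_T$ that joins two variables when they share a family $F_i$ with $i\in T$. An ordering of its vertices is *perfect* if the earlier neighbors of each vertex form a clique.

**Lemma 2.** *The blocks partition the latent variables. If $T$ is a regular block with root $r$ and $k=|F_r|$, then:*

1. *$|F_T|=|T|+k-1$;*
2. *every clique of $H_T$, in any order, begins some perfect ordering;*
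3. *$r$ and every variable of $F_T\setminus T$ reach every variable of $T$.*

Our first theorem says that no alternative mixes equations from different blocks. It needs neither genericity nor any condition on the two graphs.

**Theorem 1 (Rigidity of blocks).** *Suppose that A1–A5 hold, and let $W'$ belong to an alternative. After rescaling its latent variables and permuting its rows, $W'=QW$, where $Q$ is orthogonal and block diagonal with respect to the blocks of the true model.*

When the core is empty, it is enough to prefer models with fewer edges.

**Proposition 1.** *A generic model satisfies A2. Suppose also that its core is empty. Consider any model satisfying A1 and A3–A5, with the same measurement graph and observed distribution, and with at most as many structural edges. Then it has exactly as many, and it is generic after rescaling. In particular, it is an alternative.*

In the other direction, a regular block can be rebuilt starting from any of its variables.

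**Lemma 3 (Re-rooting).** *In a generic model, let $T$ and $k$ be as in Lemma 2, and let $u_1,\dots,u_m$ be a perfect ordering of $H_T$. For $k\le t\le m$, let $F'_t$ consist of $u_t$ and its earlier neighbors. Then $F'_k=\{u_1,\dots,u_k\}$ and $|F'_t|>k$ for $t>k$. Some orthogonal transformation of $W_T$ has exactly the row supports $F'_k,\dots,F'_m$.*

*After this transformation, every assignment of the $n$ equations to distinct variables that they contain gives a generic alternative with the same number of edges.*

Theorem 1 and Lemma 3 together give the main result.

**Theorem 2 (Identification of structural model with feedback).** *Consider a generic model satisfying A1–A5, with any directed graph and any noise distributions. Let $x\to y$ be an edge such that the block of $y$ is not in the same strong component of the block graph as the core block. (If the core is empty, every edge qualifies.) Then the direction of $x\to y$ is identifiable if and only if*

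1. *$x$ and $y$ lie in different blocks, and*
2. *the block graph has no directed path from the block of $y$ to the block of $x$.*

*If (1) and (2) hold, then in every alternative $x$ is an ancestor of $y$ and $y$ is not an ancestor of $x$. This part holds for all edges of $G$, without the proviso on the core block. If (1) or (2) fails, then $y\to x$ occurs in a generic alternative with the same number of edges as $G$.*

By Proposition 1, when the core is empty the same criterion holds with "sparsest model" in place of "faithful model". With at most one Gaussian noise all blocks are singletons, and we recover the known condition that the edge lies on no cycle.

**Example 1.** In Figure 1, the Gaussian families are $\{1,3,4\}$, $\{2,3,4\}$, $\{3,4,5\}$ and $\{5,6\}$. The only cycle has the instrument $L_1$, so the core is empty. All blocks are singletons. The five edges outside the loop therefore have identifiable directions, although three of them join two variables with Gaussian noise.

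The criterion extends to nonadjacent pairs, and it simplifies when the true graph is acyclic.

**Corollary 1.** *In a generic model with empty core, $y$ is an ancestor of $x\neq y$ in some alternative iff the block of $y$ reaches the block of $x$.*

**Corollary 2.** *Let the true model be generic and acyclic, while alternatives may have cycles.*

1. *A direction is identifiable iff the endpoints lie in different blocks. In particular, a non-Gaussian noise at either endpoint suffices.*
2. *If there is no edge $i\to j$ with $i,j\in\Gamma$ and $Pa(j)=Pa(i)\cup\{i\}$, then every alternative has the true graph and, up to the scales of the latent variables, the true coefficients.*

An edge of the kind excluded in part 2 is a covered edge (Chickering 1995), and it can already be reversed among acyclic models (Hoyer et al. 2008). Hence, for generic parameters, whenever the acyclic theory identifies the whole structural model, it is unnecessary to assume that the competitors are acyclic. For individual edges the assumption does matter.

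**Example 2 (Transitivity can fail).** Take the edges $1\to2$, $1\to3$, $2\to3$, $2\to4$, $3\to4$, with only $\varepsilon_1$ non-Gaussian. The endpoints of $2\to4$ have no common parent and depend on $\varepsilon_1$, so the transitivity condition of Chen et al. (2022) holds. However, $\{2,3,4\}$ is one block. The perfect ordering $(4,3,2,1)$ gives the supports $\{3,4\}$, $\{2,3,4\}$, $\{1,2,3\}$. Assigning them to $4,2,3$, respectively, gives an alternative with edges $3\to4$, $3\to2$, $4\to2$, $1\to3$, $2\to3$. The edge $2\to4$ has been reversed.

**Example 3 (Rotation and reassignment interact).** Take $1\rightleftarrows2$, $1\to3$, $2\to3$, with only $\varepsilon_1$ non-Gaussian. The edge $1\to3$ has a non-Gaussian endpoint and lies on no cycle. Yet the blocks $\{1\}$ and $\{2,3\}$ form a cycle. Re-root the second block to the supports $\{2,3\}$ and $\{1,2,3\}$, assign these to $3$ and $1$, and assign the non-Gaussian equation to $2$. The result is $1\rightleftarrows2$, $3\to1$, $2\to3$.

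## An Algorithm for Learning Causal Structure with Feedback

Theorem 2 is stated in terms of the true graph. When the core is empty, its conclusions can be computed from the observed distribution. The idea is to find one sparsest model with empty core and apply the criterion to it. Write $K/Z$ for the Schur complement of $K_{Z,Z}$, padded with zeros.

**Algorithm 1**

1. Find any model satisfying A1 and A3–A5 that has the given measurement graph and observed distribution. This is a noisy independent component analysis. Keep its non-Gaussian rows and $K$, and let $g=\operatorname{rank}K$.
2. Form a network on sets of latent variables. Whenever $(K/Z)_{vv}>0$, include an arc from $Z$ to $Z+v$ labeled by the row $(K/Z)_{v,\cdot}/\sqrt{(K/Z)_{vv}}$. Its cost is the number of nonzero entries of that row.
3. Find a cheapest path from $\emptyset$ to a set of size $g$. Take its labels as the Gaussian rows.
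4. Assign the $n$ rows to variables by bipartite matching, and compute the block graph.
5. Return all pairs $(y,x)$, $y\ne x$, such that the block of $y$ reaches the block of $x$.

**Theorem 3.** *For a generic model with empty core, Algorithm 1 returns exactly the pairs $(y,x)$ for which $y$ is an ancestor of $x$ in some alternative. A true edge $x\to y$ has an identifiable direction iff $(y,x)$ is not returned.*

Complexity analysis: Steps 2–5 take $O\big(n^3\sum_{t\le g}\binom nt\big)$ arithmetic operations. This is polynomial for a bounded number of Gaussian noises, and is at most $O(n^32^n)$. The algorithm works with the population distribution, and we make no finite-sample or empirical claim.

## Conclusion

We extended the identification of latent causal directions under arbitrary noise distributions to models with feedback. The criterion is sufficient in all directed graphs and decides every edge when the core is empty. Two questions remain open. One is a complete criterion within the strong component of the core block, where Theorem 2 does not assert necessity. The other is how much more can be identified if alternatives must be dynamically stable, which we did not require.

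## References

Chen, Z.; Xie, F.; Qiao, J.; Hao, Z.; and Cai, R. 2023. Some general identification results for linear latent hierarchical causal structure. In *IJCAI*.

Chen, Z.; Xie, F.; Qiao, J.; Hao, Z.; Zhang, K.; and Cai, R. 2022. Identification of linear latent variable model with arbitrary distribution. In *AAAI*.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *UAI*.

Coleman, T. F.; Edenbrandt, A.; and Gilbert, J. R. 1986. Predicting fill for sparse orthogonal factorization. *Journal of the ACM*, 33.

Comon, P. 1994. Independent component analysis, a new concept? *Signal Processing*, 36.

Dai, H.; Albrecht, I.; Spirtes, P.; and Zhang, K. 2026. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. In *ICLR*.

Di, C.; Proietti, D.; Telatar, I. E.; Richardson, T. J.; and Urbanke, R. L. 2002. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, 48.

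Dirac, G. A. 1961. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 25.

Drton, M.; Garrote-López, M.; Nikov, N.; Robeva, E.; and Wang, Y. S. 2025. Causal discovery for linear non-Gaussian models with disjoint cycles. In *UAI*.

Ghassami, A.; Yang, A.; Kiyavash, N.; and Zhang, K. 2020. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML*.

Hoyer, P. O.; Hyvärinen, A.; Scheines, R.; Spirtes, P.; Ramsey, J.; Lacerda, G.; and Shimizu, S. 2008. Causal discovery of linear acyclic models with arbitrary distributions. In *UAI*.

Johnson, J.; and Semnani, P. 2025. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407.

Kotlarski, I. 1967. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20.

Lacerda, G.; Spirtes, P.; Ramsey, J.; and Hoyer, P. O. 2008. Discovering cyclic causal models by independent components analysis. In *UAI*.

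Li, X.-C.; Zhang, K.; and Liu, T. 2024. Causal structure recovery with latent variables under milder distributional and graphical assumptions. In *ICLR*.

Liu, J. W. H. 1990. The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications*, 11.

Madaleno, F.; Pereira, F. C.; and Markham, A. 2026. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.

Ng, I.; Ghassami, A.; and Zhang, K. 2020. On the role of sparsity and DAG constraints for learning linear DAGs. In *NeurIPS*.

Ng, I.; Zheng, Y.; Dong, X.; and Zhang, K. 2023. On the identifiability of sparse ICA without assuming non-Gaussianity. In *NeurIPS*.

Oh, S.; Han, S.; and Park, G. 2026. The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Oxley, J. 2011. *Matroid Theory*. Oxford University Press, 2nd edition.

Richardson, T. 1996. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In *UAI*.

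Silva, R.; Scheines, R.; Glymour, C.; and Spirtes, P. 2006. Learning the structure of linear latent variable models. *JMLR*, 7.

Xie, F.; Cai, R.; Huang, B.; Glymour, C.; Hao, Z.; and Zhang, K. 2020. Generalized independent noise condition for estimating latent variable causal graphs. In *NeurIPS*.

Yeredor, A. 2000. Blind source separation via the second characteristic function. *Signal Processing*, 80.

## Supplementary Material

### Proof of Lemma 1

We differentiate log characteristic functions, in the manner of Kotlarski (1967) and Yeredor (2000). They are twice continuously differentiable near the origin, and all identities below are meant there.

By rescaling, write two pure children of $L_i$ as $L_i+e_i$ and $\mu_iL_i+f_i$, with $\mu_i\ne0$. Do the same in the second model. Let $H,H'$ be the Hessians of the log characteristic functions of $\mathbf L,\mathbf L'$. Differentiate the joint log characteristic function of the $2n$ children at $(s,t)$. Mixed derivatives remove the measurement noises, so

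$$H_{ij}(s)=H'_{ij}(s)\quad(i\ne j),\qquad \mu_jH_{ij}(s+\mu\circ t)=\mu'_jH'_{ij}(s+\mu'\circ t)\quad(\text{all }i,j),$$

where $\circ$ is the entrywise product.

If $\mu_j=\mu_j'$, the $j$th columns of $H$ and $H'$ agree. If $\mu_j\ne\mu_j'$, their off-diagonal entries vanish, so both log characteristic functions split off a summand in $s_j$ alone. The arguments $s_j+\mu_jt_j$ and $s_j+\mu_j't_j$ vary independently, so $H_{jj}$ and $H'_{jj}$ are negative constants. Rescaling $L_j'$ makes them equal and changes no other entry. We may thus assume $H=H'$.

Let $\psi_i,\phi_i$ be the log characteristic functions of the standardized noises in the two models. With $Q=W'W^{-1}$, the identity $H=H'$ becomes

$$Q\operatorname{diag}\big(\psi_i''(u_i)\big)Q^\top=\operatorname{diag}\big(\phi_j''((Q^{-\top}u)_j)\big).$$

At $u=0$ this says that $Q$ is orthogonal. Let $i\notin\Gamma$. Then $\psi_i''$ is nonconstant in every neighborhood of $0$, because the Gaussian law is determined by its moments. Varying $u_i$ alone shows that $q_iq_i^\top$ is diagonal, where $q_i$ is column $i$ of $Q$. So $q_i$ is a signed coordinate vector, say the $j$th, and $\phi_j''$ is nonconstant. By symmetry, this pairs the non-Gaussian rows of the two models bijectively. The rest of $Q$ maps $M$ to $M'$. ∎

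### Pivots

Repeatedly delete from $\Gamma$ an equation containing a variable that occurs in no other remaining equation. Call this variable its *pivot* $p_i$. No member of a stopping set is ever deleted, so the process ends exactly at the core. Order the deleted equations in reverse order of deletion. Then $p_i$ occurs in no earlier family and in no family of the core.

While $T_0$ is grown, no pivot of an equation outside the current set occurs in a current family. Indeed, this holds initially, and it forces the only new variable of an added equation to be its own pivot. Hence the pivots of $\Gamma_1=\Gamma\setminus T_0$ lie outside $F_{T_0}$.

For a nonempty $I\subseteq\Gamma_1$ with first element $h$, counting pivots gives

$$|F_I|\ge|F_h|+|I|-1. \tag{1}$$

Moreover, *the entries of $W_I$ are algebraic over those of $W_I^\top W_I$*. Up to sign, the last row is the pivot row of this Gram matrix divided by the square root of its diagonal entry. Subtract its contribution and repeat.

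### Proof of Lemma 2

Non-Gaussian singletons are immediate. Let $T=T(r)$ and $k=|F_r|$.

*Part 1.* Each step in the construction of $T$ adds at most one variable, so $|F_T|\le k+|T|-1$. All members other than $r$ have more than $k$ variables. By (1), $r$ is first in $T$ and equality holds. It follows that $F_T=F_r\cup\{p_j:j\in T\}$, and that each step adds exactly one variable.

*Partition.* If $s\in T(r)$, then $T(s)\subseteq T(r)$. Suppose that $T(r)$ and $T(s)$ intersect but neither contains the other's root. Say $r$ precedes $s$, and let $j$ be the earliest common element.

The set $F_j-p_j$ has at least $|F_s|$ elements, so it is not contained in $F_s-p_s$. It therefore contains a pivot $p_i$ with $i\in T(s)$ earlier than $j$. Now $p_i\in F_{T(r)}$, and $p_i\notin F_r$ because $i$ is later than $r$. So $i\in T(r)$, contradicting the choice of $j$. The maximal sets $T(r)$ are thus disjoint.

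*Part 2.* List $F_r$, followed by the new variables in order of construction. When $j$ brings in $v$, the set $F_j-v$ lies in a family already included. So this ordering is perfect, and $H_T$ is chordal. The numbers of earlier neighbors are

$$0,1,\dots,k-1\qquad\text{and}\qquad |F_j|-1\ge k\quad(j\in T-r). \tag{2}$$

A chordal graph is complete or has two nonadjacent vertices whose neighborhoods are cliques (Dirac 1961). We can therefore keep deleting such a vertex outside a given clique until only the clique remains. Reversing the deletions proves part 2.

*Part 3.* Fix $v\in T$, and let $A$ be the set of nodes that reach $v$ by a path inside $T$. Then $F_A\subseteq A\cup(F_T\setminus T)$, a set of size $|A|+k-1$. By (1), $A$ contains $r$ and the inclusion is an equality. So every variable of $F_T\setminus T$ has a child in $A$. ∎

### Proof of Theorem 1

By Lemma 1, only $M'=QM$ needs attention. Both matrices have independent rows, have Gram matrix $K$, and satisfy A2. Number the rows of $\Gamma_1$ as $1,\dots,g$ in pivot order. We use induction on $g$, and the case $g=0$ is trivial.

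For $g\ge1$, we will find $j$ and a nonempty $I_j\subseteq T(j)$ such that $Q$ maps $\mathbb R^{I_j}$ onto a coordinate subspace. We then remove these rows.

**Notation.** A row *meets* a set of columns if it has a nonzero entry there. Distinct columns $x,y$ are *adjacent* if $K_{xy}\ne0$. By A2, this is equivalent to sharing a row of $M$, and also to sharing a row of $M'$. Define:

- $Z_i=\{p_i,\dots,p_g\}$;
- $C_i$, the connected component of $p_i$ within $Z_i$;
- $\partial C_i$, the set of all columns outside $C_i$ that are adjacent to it;
- $I_i=\{h:p_h\in C_i\}$.

Then $\partial C_i\cap Z_i=\emptyset$ and $F_i-p_i\subseteq\partial C_i$. Call $i$ *exact* if $F_i-p_i=\partial C_i$.

A row of $M$ that meets $C_i$ has an index $h\ge i$, and its pivot is in or adjacent to $C_i$. So the rows meeting $C_i$ are precisely $I_i$. For every column set $Y$,

$$K_{C_i,Y}=M_{I_i,C_i}^\top M_{I_i,Y},\qquad M_{I_i,C_i}\text{ triangular and invertible}. \tag{3}$$

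For $S\subseteq Z_1$, let $N(S)$ be the set of rows of $M'$ that meet $S$. The columns $Z_1$ are independent, so some subset of $N(S)$ can be matched onto $S$. Disjoint sets with no adjacency between them have disjoint $N$-sets.

Call $S$ *tight* if $|N(S)|=|S|$. Unions of tight sets are tight, by submodularity of $|N(\cdot)|$. If $S$ is tight, the columns $S$ of $M'$ span $\mathbb R^{N(S)}$. Hence $K/S$ is the Gram matrix of the rows of $M'$ outside $N(S)$.

**Claim 1.** *Suppose every index in $I_h$ is exact, and put $C=C_h$.*

*(a) Each $l\in I_h-h$ has a predecessor $l'\in I_h$ with $l'<l$, $p_{l'}\in F_l$ and $F_l-p_l\subseteq F_{l'}$.*

*(b) The matrices $K_{C,C}^{-1}$ and $K_{C,C}^{-1}K_{C,\partial C}$ have no zero entry.*

*Proof.* The set $C_l$ is a proper subset of the connected set $C$, so $\partial C_l$ meets $C$. Let $l'$ be the largest index with $p_{l'}\in\partial C_l$. Then $h\le l'<l$, $p_{l'}\in C$ and $C_l\subseteq C_{l'}$. The other elements of $\partial C_l$ lie outside $Z_{l'}$, hence in $\partial C_{l'}$. Exactness gives (a).

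Given $v=p_l\in C$, follow predecessors from $l$ to $h$. Match each row of this chain, except $h$, to the pivot of its predecessor. Match the rows of $I_h$ off the chain to their own pivots. This matches $I_h-h$ onto $C-v$. For $x\in\partial C\subseteq F_h$, it extends to a matching of $I_h$ onto $C-v+x$. By A2, the minors $\det K_{C-u,C-v}$ and $\det K_{C,C-v+x}$ are nonzero for all $u,v\in C$. Cramer's rule gives (b). ∎

**Claim 2.** *In the situation of Claim 1, suppose $C$ is not tight. For any $x,y\in\partial C$, possibly equal, some subset of $N(C)$ can be matched onto both $C+x$ and $C+y$.*

*Proof.* Let $S$ be the largest tight subset of $C$, possibly empty. Put $A=C\setminus S\neq\emptyset$, $R=N(C)\setminus N(S)$ and $\bar K=K/S$. By maximality, every nonempty $A'\subseteq A$ is met by at least $|A'|+1$ rows of $R$. Block inversion gives

$$(K_{C,C}^{-1})_{A,A}=\bar K_{A,A}^{-1},\qquad (K_{C,C}^{-1}K_{C,x})_A=\bar K_{A,A}^{-1}\bar K_{A,x}.$$

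By Claim 1(b) and the first identity, the bipartite graph of nonzero entries between $R$ and $A$ is connected. By the second, some row $a\in R$ meets $x$. Likewise some $b\in R$ meets $y$.

The subsets of $R$ that can be matched onto $A$ are the bases of a transversal matroid. By Hall's theorem, each row is avoided by some basis. We show that any two rows lie in a common circuit.

Fix a matching $\pi:A\to R$, and draw an arrow from $c$ to $\pi(v)$ whenever row $c$ meets $v$. Every row is reachable from an unmatched row. For a matched row, this follows by comparing $\pi$ with a matching that avoids it. Every row reachable from an unmatched row $e$ lies in the fundamental circuit of $e$, because shifting the matching along the path exchanges it for $e$. Thus $c$ and $\pi(v)$ share a circuit whenever $c$ meets $v$. Sharing a circuit is transitive (Oxley 2011, Section 4.1), and the bipartite graph is connected, so the assertion follows.

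If $a=b$, add $a$ to a basis avoiding it. If $a\ne b$, take a circuit containing both, remove $b$, extend to a basis, and add $b$ back. Either way we obtain $R^*\ni a,b$ such that $R^*-a$ and $R^*-b$ are bases. Then $R^*\cup N(S)$ can be matched onto both $C+x$ and $C+y$. ∎

**Claim 3.** *If none of $C_{i+1},\dots,C_g$ is tight, then $i$ is exact.*

*Proof.* By downward induction, all indices above $i$ are exact. The components of $C_i-p_i$ have the form $C_h$ with $h>i$. Each is adjacent to $p_i$, and their $N$-sets are disjoint.

Let $x\in\partial C_i$. If $x$ is adjacent to one of these components, apply Claim 2 to that component with $y=p_i$. Otherwise $x$ and $p_i$ share a row of $M'$ that meets none of the components, and we take that row. In both cases, match each remaining component within its own $N$-set. We obtain one set of rows of $M'$ that can be matched onto both $C_i$ and $C_i-p_i+x$.

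By A2 for $M'$ and (3), the matrix $M_{I_i,C_i-p_i+x}$ is invertible. Row $i$ vanishes on $C_i-p_i$, so $x\in F_i$. ∎

**Claim 4.** *Some $C_j$ is tight.*

*Proof.* If $T_0=\emptyset$, then $M'$ has $g=|Z_1|$ rows. The components of $Z_1$ have disjoint $N$-sets, so each is tight.

Suppose $T_0\ne\emptyset$ and no $C_j$ is tight. All indices are exact by Claim 3. Let $x\in F_1-p_1$. Apply Claim 2 to $C_1$, and match the other components of $Z_1$ within their $N$-sets. This matches rows of $M'$ onto $Z_1+x$. By A2, these columns are independent, in $M'$ and hence in $M$. The columns $Z_1$ of $M$ span $\mathbb R^{\Gamma_1}$, so $x\in F_{T_0}$. Thus $|F_1\setminus F_{T_0}|\le1$, contrary to the definition of $T_0$. ∎

Let $j$ be the largest index for which $C_j$ is tight. The columns $C_j$ span $\mathbb R^{I_j}$ in $M$ and $\mathbb R^{N(C_j)}$ in $M'$. So $Q$ maps the first space onto the second, and the rows $N(C_j)$ of $M'$ are an orthogonal transformation of the rows $I_j$ of $M$.

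**Claim 5.** *$I_j\subseteq T(j)$.*

*Proof.* All indices in $I_j$ are exact by Claim 3. By Claim 1(a), it suffices to show that $|F_i|>k:=|F_j|$ for all $i\in I_j-j$. Suppose $i$ is the first counterexample, so that $|\partial C_i|\le k-1$.

Since $C_i$ is not tight, some nonzero combination $z$ of the rows $N(C_i)$ vanishes on $C_i$. Its support lies in $\partial C_i$. Since $N(C_i)\subseteq N(C_j)$, the vector $z$ is also a combination of the rows $I_j$ of $M$.

Each row of $I_j$ before $i$ has at least $k$ nonzero entries. By (1) and Hall's theorem, these rows can be matched to columns outside $\partial C_i$. Those columns automatically lie outside $Z_i$. Match the remaining rows of $I_j$ to their pivots, which lie in $Z_i$. So $I_j$ can be matched onto a set $Y$ disjoint from $\partial C_i$. It can also be matched onto $C_j$, so A2 and (3) show that $M_{I_j,Y}$ is invertible. But $z$ vanishes on $Y$, which forces $z=0$, a contradiction. ∎

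**Completing the induction.** Delete the rows $I_j$ from $M$ and $N(C_j)$ from $M'$. The remainders differ by an orthogonal matrix, and both have Gram matrix $K/C_j$.

Both still satisfy A2. Indeed, matchings of remaining rows onto $Y$ and $Y'$ extend, through the deleted rows, to matchings onto $Y\cup C_j$ and $Y'\cup C_j$, and

$$\det K_{Y\cup C_j,\,Y'\cup C_j}=\pm\det K_{C_j,C_j}\,\det(K/C_j)_{Y,Y'}.$$

The remaining pivots are still pivots, the rows $T_0$ are unchanged, and the sets $T(r)$ can only shrink. By induction, $Q$ is block diagonal, up to a row permutation, for a partition that refines the blocks. ∎

### Proof of Proposition 1

Suppose the rows $I$ can be matched onto $Y$ and $Y'$. Regard $\det K_{Y,Y'}$ as an integer polynomial in the nonzero entries of $M$. Setting the other rows to zero leaves $\det M_{I,Y}\det M_{I,Y'}$, a product of two nonzero polynomials. So the minor is nonzero in a generic model.

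Let $W$ have $d$ nonzero entries, so that $G$ has $d-n$ edges. Rescale the competitor as in Lemma 1. If the core is empty, the entries of $M$ are algebraic over those of $K=K'$. The non-Gaussian rows agree, so all entries of $W$ are algebraic over the entries of $W'$. The latter therefore generate a field of transcendence degree at least $d$. At most $d$ of them are nonzero. Hence exactly $d$ are nonzero, and they are algebraically independent. ∎

### Proof of Lemma 3

For a non-Gaussian singleton, use the identity transformation. Now let $T\subseteq\Gamma_1$.

In a perfect ordering with earlier-neighbor counts $d_1,\dots,d_m$, the chromatic polynomial is $\prod_t(\lambda-d_t)$. So these counts form the multiset (2) in every perfect ordering. Since $d_t\le t-1$, the first $k$ counts are $0,\dots,k-1$, and the others are at least $k$. This proves the statements on $F'_t$, and shows that $\sum_t|F'_t|=\sum_{j\in T}|F_j|$.

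By (1), Lemma 2(1) and Hall's theorem, $T$ can be matched onto every $|T|$-subset of $F_T$. By genericity, the columns $u_k,\dots,u_m$ of $W_T$ are independent. Orthogonal triangularization gives rows $w'_k,\dots,w'_m$ with $w'_t(u_t)\ne0$ and $w'_t(u_s)=0$ for $s>t$. Thus

$$(W_T^\top W_T)_{u_t,v}=w'_t(u_t)\,w'_t(v)+\sum_{s>t}w'_s(u_t)\,w'_s(v).$$

Assume inductively that each $w'_s$ with $s>t$ is supported in the clique $F'_s$. If $v\neq u_t$ is not a neighbor of $u_t$, then the left side and the sum vanish, so $w'_t(v)=0$. Hence $w'_t$ is supported in $F'_t$.

The new matrix has no more nonzero entries than $W$, and the entries of $W$ are algebraic over its entries. As in Proposition 1, the supports are exact and the nonzero entries are algebraically independent.

The transformed noises are independent standard Gaussians, independent of all other noises. Solving each equation for its assigned variable gives a structural model for the same random vector $\mathbf L$. With the measurement equations unchanged, this is a generic alternative. ∎

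The new equations have pivots $u_k,\dots,u_m$, so inequality (1) holds among them as well. We call the one supported on $F'_k$ the *new root equation*.

### Proof of Theorem 2

*Sufficiency.* Let $D$ be the union of the blocks reached by the block of $y$. Conditions (1) and (2) say that $x\notin D$. No edge of $G$ leaves $D$, so the $n-|D|$ rows of $W$ outside $D$ vanish on the columns $D$.

Take any alternative. By Theorem 1, the $n-|D|$ rows of $W'$ that come from these rows also vanish on $D$. The diagonal of $W'$ has no zero, so they are exactly the equations of the variables outside $D$. Hence no edge leaves $D$ in the alternative, and $y$ is not an ancestor of $x$.

It also follows that $W'_D$ is an orthogonal transformation of $W_D$. In $W$, the rows $D$ can be matched onto $D-y+x$: send $y$ to $x$ and fix the rest. By genericity this minor of $W$ is nonzero, so the same minor of $W'$ is nonzero. Choose a bijection $\pi:D\to D-y+x$ along nonzero entries of $W'$. The sequence $x,\pi^{-1}(x),\pi^{-2}(x),\dots$ has no repetition, because $x\notin D$, and it can stop only at $y$. It is a directed path from $x$ to $y$ in the alternative.

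*Necessity.* Suppose the block $T$ of $y$ reaches the block of $x$. Because of the edge $x\to y$, all blocks on such a path lie in the strong component of $T$, so they are regular. Applying Lemma 2(3) along the path shows that the root $r$ of $T$ reaches $x$ in $G$. Also $\{x,y\}\subseteq F_y$ is a clique of $H_T$. Let $k=|F_r|$.

If $k=1$, then $F_T=T$. Re-root with a perfect ordering that starts with $y,x$, and assign $F'_t$ to $u_t$. The equation assigned to $x$ contains $y$.

If $k\ge2$, re-root with a perfect ordering that starts with $x,y$. The new root equation contains both. Choose a simple directed path $v_0\to\dots\to v_\ell=x$ whose only vertex in $T$ is $v_0$. If $x\in T$, take $\ell=0$. Otherwise take the final part of a simple path from $r$. Assign the equations as follows:

- the new root equation to $x$;
- the old equation of $v_t$ to its parent $v_{t-1}$, for $1\le t\le\ell$;
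- the other new equations to $T-v_0$;
- every remaining equation to its original variable.

The third assignment exists by Hall's theorem. By inequality (1), any $q\ge1$ of those equations contain at least $q+k$ variables, and only $k$ variables of $F_T$ lie outside $T-v_0$. Every variable receives exactly one equation.

In both cases Lemma 3 gives a generic alternative that has the same number of edges and contains $y\to x$. ∎

### Proofs of the Corollaries

*Corollary 1.* If the block $T$ of $y$ does not reach that of $x$, the argument with $D$ above shows that $y$ is never an ancestor of $x$.

Otherwise the root of $T$ reaches $x$ in $G$. Re-root $T$ with an ordering that starts at $y$, and assign the new equations to $T$, which is possible by (1) and Hall's theorem. The proof of Lemma 2(3) applies to the new equations. So the variable carrying the new root equation reaches all of $T$. That variable is $y$ or a child of $y$. Edges into variables outside $T$ are unchanged, so $y$ reaches $x$. ∎

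*Corollary 2.* The core is empty. By Lemma 2(3), an edge between two blocks makes the root of the first an ancestor of the root of the second. So the block graph is acyclic, and part 1 follows from Theorem 2.

If some $T(r)$ is not a singleton, the first added element $j$ has $F_j\supset F_r$ with exactly one extra variable. Then $r\to j$, and acyclicity gives $F_j=F_r+j$. This is an edge of the excluded kind. So in part 2 all blocks are singletons, and by Theorem 1, $W'$ is a signed row permutation of $W$. A nontrivial row permutation with nonzero diagonal would give a cycle in $G$. ∎

### Proof of Theorem 3

By Lemma 1, Step 1 returns the true non-Gaussian rows and the true $K$, up to order, signs and latent scales. These do not affect supports.

The labels along any path from $\emptyset$ to a set of size $g$ are the rows of a pivoted Cholesky factor of $K$. They therefore equal $QM$ for an orthogonal $Q$, and they contain no stopping set. Eliminating the true pivots from last to first produces $M$ itself, up to signs. So a cheapest path uses no more nonzero entries than $M$.

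The stacked $n\times n$ matrix is invertible, so the matching in Step 4 exists. By Proposition 1, the resulting model is, after rescaling, a generic alternative, and its core is empty. It has the same alternatives as the true model. Corollary 1, applied to it, gives the first statement. Theorem 2 and Corollary 1, applied to the true model, give the second. ∎
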